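# Fixed Share Meets the Steiner Point (and needs no Lipschitz constant)

Claude

*Autonomous unpublished manuscript*

## Abstract

Shifting regret is usually bounded in terms of the length $m$ of the comparison path under an assumption on the size of the gradients. We ask what happens without this assumption, when an arbitrarily short move may change the loss by its whole range. For convex losses with values in $[0,1]$ on any $n$-dimensional convex body, we show that sharing weight with the Steiner point of the body, on top of a work-function forecaster, gives regret at most $\sqrt{nT(2m+1)}$. The constant $2$ cannot be lowered. The same analysis covers all exp-concave losses, whose minimax dependence on the shift turns out to be $\sqrt{nTm}$, in contrast with the rate $T^{1/3}m^{2/3}$ known for bounded gradients. We also obtain adaptive and discounted regret bounds, a nearly linear-time forecaster for the simplex, and a dimension-free bound for the Euclidean ball.

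## 1 Introduction

In online convex optimization, a forecaster picks points of a convex set for $T$ rounds and pays a convex loss at each of them. Its shifting (or dynamic) regret compares its total loss with that of a moving point, and is bounded in terms of the length $m$ of that point's path [2, 3, 4]. On the simplex $\Delta_d$, Cesa-Bianchi, Gaillard, Lugosi and Stoltz [1] measure length in total variation. They prove bounds of order $\sqrt{T(m+1)\ln(dT)}$ for fixed share and for projected mirror descent, within a framework that also contains adaptive and discounted regret. Their Appendix A passes from linear losses to convex losses with values in $[0,1]$ by taking subgradients. This step tacitly requires bounded subgradients, which a bounded convex function need not have: think of $(1-x_i/\varepsilon)_+$, the shortfall of a resource that is needed in a small amount. For such losses it is not even clear that path length is a sensible measure of regularity.

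The rates established since then also depend on the gradients. With a Lipschitz constant, the minimax rate is $\sqrt{T(m+1)}$ for convex losses [5] and about $T^{1/3}m^{2/3}$ for exp-concave ones [6, 7, 8]. The gradients in [9] may grow with the norm of the prediction, but they remain bounded on a compact domain. Bounds free of the gradients are known against a fixed point: $O(\sqrt{nT\ln T})$ for bounded convex losses in dimension $n$ (see [10]), and $O(n\ln T)$ for portfolios [11]. For portfolios, [12] also treats comparators with a few hard shifts. Shrinking the domain as in [13] makes bounded losses Lipschitz, but combining this with [5] only gives the order $T^{3/4}(m+1)^{1/4}$. We know of no earlier path-length bound of order $\sqrt T$ for either class of losses.

This paper shows that no assumption on the gradients is needed, and finds the price of dropping it. On every convex body, bounded convex losses admit the bound $\sqrt{nT(2m+1)}$, and exp-concave losses the bound $2\sqrt{nTm}+O(n\ln T)$. Lower bounds on the simplex match the order of both shift terms and the constant of the first. In particular, the $\ln d$ of [1] must become $d$, while the $\ln T$ disappears.

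Our forecaster builds on the functional Steiner point of the work function, which Sellke [14] introduced for chasing convex bodies (see also [15]). Converting a movement guarantee into a regret bound, as in [16] or in the remark of [14, Section 4], costs a Lipschitz constant. We use instead a stability argument in the style of [17]. The new observation is that its error term, although unbounded, is paid for exactly by a fixed-share step towards the right point.

## 2 Preliminaries

Let $\mathcal S\subset\mathbb R^n$ be compact and convex, with nonempty interior. The simplex $\Delta_d$ is viewed in its affine hull, so that $n=d-1$. We write $\|\cdot\|$ for the norm whose unit ball is $\mathcal S-\mathcal S$, and "1-Lipschitz" always refers to this norm. The body has diameter $1$. On the simplex, $\|q-q'\|$ is the total variation distance.

**Protocol.** At each round $t=1,\dots,T$, the forecaster announces $\hat p_t\in\mathcal S$. The environment then reveals a loss function $\ell_t$, and the forecaster pays $\ell_t(\hat p_t)$.

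We treat two classes of losses together. Each has a *profile* $\phi:[0,\infty)\to[0,\infty)$, with right derivative $\phi'$, and a constant $J=\int_0^\infty\phi'(y)^2\,dy$.

- **Bounded losses.** Here $\ell_t:\mathcal S\to[0,1]$ is convex. We set $\phi(y)=\min\{y,1\}$, so that $J=1$.
- **Exp-concave losses.** Here $e^{-\ell_t}:\mathcal S\to[0,\infty)$ is concave and not identically zero. We set $\phi(y)=y$ for $y\le1$ and $\phi(y)=1+\ln y$ for $y\ge1$, so that $J=2$.

In both cases $\phi$ is concave, $0\le\phi'\le1$, and $y\phi'(y)\le1$.

If $\hat p_t$ is an interior point, there is an affine function $a_t\ge0$ on $\mathcal S$ such that
$$
a_t(\hat p_t)\le1\qquad\text{and}\qquad \ell_t(\hat p_t)-\ell_t(q)\le\phi\bigl(a_t(q)\bigr)-a_t(\hat p_t)\quad\text{for all }q\in\mathcal S. \tag{1}
$$
For a bounded loss, take a tangent to the concave function $1-\ell_t$ at $\hat p_t$; then $0\le 1-\ell_t\le\min\{a_t,1\}$. For an exp-concave loss, take a tangent to $e^{\ell_t(\hat p_t)-\ell_t}$ at $\hat p_t$ and use $\ln y\le\phi(y)-1$. Our forecaster sees the losses only through the $a_t$.

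A *perturbation* is a uniformly bounded random function $\rho$ on $\mathcal S$ that is convex and 1-Lipschitz. We also require that, for every continuous concave $W$, the function $W-\rho$ have almost surely a unique maximizer, which we denote by $X_W$. We put
$$
\Phi(W)=\mathbb E\max_{\mathcal S}(W-\rho),\qquad b=\max_{x}\mathbb E\rho(x)-\mathbb E\min_x\rho(x).
$$
The perturbation is *$\kappa$-stable around* an interior point $c$ if, for all continuous concave $W$, all affine $a\ge0$ on $\mathcal S$, and all $\lambda\ge0$,
$$
\int_0^\infty\phi'(y)\,\mathbb P\bigl\{a(X_{W+\lambda\phi'(y)a})>y\bigr\}\,dy\;\le\;\mathbb E\,a(X_W)+\kappa\lambda\,a(c). \tag{2}
$$

---

**Algorithm 1: The shared work-function forecaster.**

**Parameters:** a rate $\eta>0$, and a perturbation that is $\kappa$-stable around $c$, with $\kappa>0$. Set $\alpha=\kappa\eta/(2+\kappa\eta)$.

**Initialization:** a concave 1-Lipschitz function $W_1$, by default $W_1=0$.

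**At round** $t$:

1. Compute $v_t=\mathbb E X_{W_t}$.
2. [share] Predict $\hat p_t=(1-\alpha)v_t+\alpha c$.
3. Observe $\ell_t$ and form $a_t$ as in (1).
4. [work function] Set $W_{t+1}(x)=\max_{x'\in\mathcal S}\bigl\{W_t(x')+\eta\,\phi(a_t(x'))-\|x-x'\|\bigr\}$.

---

The forecaster is deterministic, its predictions are interior points, and every $W_t$ is concave and 1-Lipschitz. Its analysis starts from a one-round inequality.

**Lemma 1.** *The functions $\Psi_t(q)=\Phi(W_t)-W_t(q)+\max_x\mathbb E\rho(x)$ are convex, 1-Lipschitz, and take values in $[0,1+b]$. If $W_1=0$, then $\Psi_1\equiv b$. For all $t\geq 1$ and $q\in\mathcal S$,*
$$
\ell_t(\hat p_t)-\ell_t(q)\le\frac{\Psi_t(q)-\Psi_{t+1}(q)}{\eta}+\frac{\kappa\eta}{2}. \tag{3}
$$

*Proof.* The range of $\Psi_t$ follows from $W_t(q)-\mathbb E\rho(q)\le\Phi(W_t)\le\max W_t-\mathbb E\min\rho$. Its other properties are immediate.

To prove (3), write $W=W_t$, $a=a_t$ and $f=\phi\circ a$. Since $\rho$ is 1-Lipschitz, $\Phi(W_{t+1})=\Phi(W+\eta f)$. The convex function $\lambda\mapsto\Phi(W+\lambda f)$ has $\mathbb Ef(X_{W+\lambda f})$ as a subgradient at $\lambda$. Hence
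$$
\Phi(W_{t+1})-\Phi(W)=\int_0^\eta\mathbb Ef(X_{W+\lambda f})\,d\lambda=\int_0^\eta\!\!\int_0^\infty\phi'(y)\,\mathbb P\{a(X_{W+\lambda f})>y\}\,dy\,d\lambda. \tag{4}
$$

Fix $\lambda$ and $y$. Let $\sigma=\phi'(y)$, $Y=X_{W+\lambda f}$ and $Z=X_{W+\lambda\sigma a}$. We claim that, almost surely, $a(Y)>y$ implies $a(Z)>y$.

Suppose instead that $a(Z)\le y<a(Y)$, and let $x\ne Y$ be the point of the segment $[Z,Y]$ with $a(x)=y$. The concave function $H=W+\lambda\sigma a-\rho$ has $Z$ as its unique maximizer, so $H(x)>H(Y)$. The function $s\mapsto\phi(s)-\sigma s$ is maximal at $y$, so $(f-\sigma a)(x)\ge(f-\sigma a)(Y)$. Thus $W+\lambda f-\rho=H+\lambda(f-\sigma a)$ is strictly larger at $x$ than at its maximizer $Y$. This contradiction proves the claim.

The claim allows us to bound the inner integral in (4) by (2). By the choice of $\alpha$,
$$
\Phi(W_{t+1})-\Phi(W)\le\eta\,a(v_t)+\frac{\kappa\eta^2}{2}\,a(c)=\eta\Bigl(1+\frac{\kappa\eta}2\Bigr)a(\hat p_t). \tag{5}
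$$
Since $W_{t+1}\ge W+\eta f$, we obtain
$$
\frac{\Psi_t(q)-\Psi_{t+1}(q)}{\eta}\ge f(q)-\Bigl(1+\frac{\kappa\eta}2\Bigr)a(\hat p_t),
$$
and (3) follows from (1). ∎

The equality in (5) is the purpose of the share step. When the loss is steep, $a(c)$ can be as large as $1/\alpha$. It nevertheless enters the bound only through $a(\hat p_t)$, which is at most $1$.

## 3 A generalized shifting regret for convex bodies

As in [1], the comparison sequence may weight the rounds. Let
$$
\mathcal C=\{(\beta q,\beta):\beta\ge0,\ q\in\mathcal S\}\subset\mathbb R^{n+1},
$$
and write $|u|=\beta$ for $u=(\beta q,\beta)$. The regret against a sequence $u_t=(\beta_tq_t,\beta_t)$ is
$$
R(u_1^T)=\sum_{t\,:\,\beta_t>0}\beta_t\bigl(\ell_t(\hat p_t)-\ell_t(q_t)\bigr).
$$
We measure a shift by the mass that must be added to cover the new comparator:
$$
D(u,u')=\min\{|w|:\ w\in\mathcal C,\ u'+w-u\in\mathcal C\},\qquad m(u_1^T)=\sum_{t=2}^TD(u_t,u_{t-1}).
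$$
For the simplex, $\mathcal C$ identifies with $\mathbb R_+^d$, and $D(u,u')=\sum_i(u_i-u_i')_+$ is the asymmetric quantity $D_{\mathrm{TV}}$ of [1].

When all the $\beta_t$ equal $1$, we write $R(q_1^T)$ and $m(q_1^T)$. These are the ordinary shifting regret and the path length $\sum_{t\ge2}\|q_t-q_{t-1}\|$.

**Lemma 2.** *Suppose that a forecaster satisfies (3) for some convex 1-Lipschitz functions $\Psi_t:\mathcal S\to[0,1+b]$. Then, for all sequences $q_1^T$ in $\mathcal S$ and $u_1^T$ in $\mathcal C$,*
$$
R(q_1^T)\le\frac{\Psi_1(q_1)+m(q_1^T)}{\eta}+\frac{\kappa\eta T}{2},\qquad
R(u_1^T)\le\frac{(2+b)\bigl(|u_1|+m(u_1^T)\bigr)}{\eta}+\frac{\kappa\eta}{2}\sum_{t=1}^T|u_t|.
$$

*Proof.* For the first bound, sum (3) at $q=q_t$, and use $\Psi_t(q_t)-\Psi_t(q_{t-1})\le\|q_t-q_{t-1}\|$ and $\Psi_{T+1}\ge0$.

For the second, extend $\Psi_t$ to $\mathcal C$ by $\Psi_t(\beta q,\beta)=\beta\Psi_t(q)$, and set $u_0=0$. After multiplying (3) by $\beta_t$ and summing, it remains to bound $\sum_{t=1}^T\bigl(\Psi_t(u_t)-\Psi_t(u_{t-1})\bigr)$.

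Write $u_t-u_{t-1}=w_t-w_t'$ with $w_t,w_t'\in\mathcal C$ and $|w_t|=D(u_t,u_{t-1})$. A convex 1-Lipschitz function on $\mathcal S$ extends to such a function on $\mathbb R^n$. Therefore $\Psi_t$ has a 1-Lipschitz affine minorant $L$ that touches it at $q_t$, and $-1\le L\le1+b$ on $\mathcal S$. The homogeneous extension of $L$ is linear, so
$$
\Psi_t(u_t)-\Psi_t(u_{t-1})\le L(w_t)-L(w_t')\le(1+b)|w_t|+|w_t'|.
$$
Finally, $\sum_t|w_t|=|u_1|+m(u_1^T)$ and $\sum_t|w_t'|=\sum_t|w_t|-|u_T|$. ∎

## 4 Steiner-point update

The dual norm of $\|\cdot\|$ is the width $N(w)=\max_{x\in\mathcal S}w^\top x-\min_{x\in\mathcal S}w^\top x$. Let $B$ be its unit ball, let $\zeta$ be uniform on $B$, and take
$$
\rho(x)=\zeta^\top x,\qquad c=\mathbb E\,x^+(\zeta),\qquad\text{where }x^+(w)=\operatorname*{argmax}_{x\in\mathcal S}w^\top x. \tag{6}
$$
Maximizers are almost surely unique because the convex function $w\mapsto\max_x\{W(x)-w^\top x\}$ is differentiable almost everywhere. The point $c$ is the Steiner point of $\mathcal S$ for the norm $\|\cdot\|$ [18]. Up to signs, $v_t$ is the functional Steiner point of [14].

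**Theorem 1.** *The perturbation (6) is $Jn$-stable around $c$. With this perturbation, Algorithm 1 satisfies the following for all $T\ge1$ and all loss sequences in the chosen class.*

*(a) Let $m_0\ge0$ and $\eta=\sqrt{(2m_0+1)/(JnT)}$. Whenever $m(q_1^T)\le m_0$,*
$$
R(q_1^T)\le\sqrt{JnT(2m_0+1)}.
$$

*(b) Let $M_0,U_0>0$ and $\eta=\sqrt{5M_0/(JnU_0)}$. Whenever $|u_1|+m(u_1^T)\le M_0$ and $\sum_t|u_t|\le U_0$,*
$$
R(u_1^T)\le\sqrt{5JnM_0U_0}.
$$

The proof rests on the following property of the Steiner point.

**Lemma 3.** *Let $a\ge0$ be affine on $\mathcal S$, with gradient $g$. The total variation distance $\tau(g)$ between the laws of $\zeta$ and $\zeta+g$ satisfies $\tau(g)\le n\,a(c)$. Moreover, $c$ is an interior point of $\mathcal S$.*

*Proof.* We have $\tau(g)=\operatorname{vol}\bigl((B+g)\setminus B\bigr)/\operatorname{vol}(B)$. For almost every $w\in(B+g)\setminus B$, writing $x=x^+(w)$ and $x'=x^+(-w)$,
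$$
1<N(w)=w^\top(x-x')\le N(w-g)+a(x)-a(x')\le1+a\bigl(x^+(w)\bigr).
$$
The map $x^+$ is constant along rays, so integration in polar coordinates gives
$$
\tau(g)\le\mathbb E\bigl[(1+a(x^+(\zeta)))^n\bigr]-1.
$$
Apply this to $a/k$. The triangle inequality gives $\tau(g)\le k\,\tau(g/k)$, and letting $k\to\infty$ yields $\tau(g)\le n\,\mathbb E\,a(x^+(\zeta))=n\,a(c)$.

If $c$ were a boundary point, a supporting hyperplane would provide $a\ge0$ with $a(c)=0$ and $g\ne0$. Then $\tau(g)=0$, which is impossible because $B$ is bounded. ∎

*Proof of Theorem 1.* For $\mu\ge0$, replacing $W$ by $W+\mu a$ has the same effect on the maximizer as replacing $\zeta$ by $\zeta-\mu g$. Since $\tau$ is even, Lemma 3 gives
$$
\mathbb P\{a(X_{W+\lambda\phi'(y)a})>y\}\le\mathbb P\{a(X_W)>y\}+n\lambda\,\phi'(y)\,a(c).
$$
Multiply by $\phi'(y)$ and integrate. As $\phi'\le1$, this proves (2) with $\kappa=Jn$.

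By the symmetry of $B$, we have $\mathbb E\rho\equiv0$ and $b=\frac12\mathbb EN(\zeta)\le\frac12$. Both bounds now follow from Lemmas 1 and 2. ∎

## 5 Lower bounds

In this section $\mathcal S=\Delta_{n+1}$, with vertices $e_0,\dots,e_n$. Forecasters are deterministic; by convexity, a random prediction may be replaced by its mean. For $\varepsilon>0$, we use the bounded losses
$$
\ell^{(0)}(q)=1-q_0,\qquad\ell^{(i)}(q)=(1-q_i/\varepsilon)_+\quad(1\le i\le n). \tag{7}
$$
To be safe against $\ell^{(i)}$, the forecaster must keep a reserve on coordinate $i$, and it must do so for all $i$ at all times. The comparator builds a reserve only where and when it is needed.

**Theorem 2.** *Let $T\ge2$ and $m_0\ge2/(nT)$. For every forecaster, there are losses of the form (7) and a sequence with $m(q_1^T)\le m_0$ and zero total loss such that*
$$
R(q_1^T)\ge\tfrac16\min\bigl\{T,\sqrt{nTm_0}\bigr\}.
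$$
*The same regret can be forced with the exp-concave losses $\ell^{(i)}(q)=-\ln q_i$, $0\le i\le n$.*

*Proof.* We may assume that $m_0\le T/n$. Let $x=\sqrt{nTm_0/2}\ge1$, $K=\lceil x\rceil\le2x$ and $\varepsilon=m_0/(2K)$. Then $n\varepsilon\le1$.

Call round $t$ *special* if fewer than $K$ special rounds precede it and $\hat p_{i,t}<\varepsilon/2$ for some $i\ge1$. In a special round, the environment plays $\ell^{(i)}$ and $q_t=(1-\varepsilon)e_0+\varepsilon e_i$. In any other round, it plays $\ell^{(0)}$ and $q_t=e_0$. The path length is at most $2K\varepsilon=m_0$, and the comparator has no loss under (7).

For both families of losses, a special round contributes at least $1/2$ to the regret, and any other round at least $1-\hat p_{0,t}\ge0$. If $K$ special rounds occur, the regret is at least $x/2$. Otherwise $1-\hat p_{0,t}\ge n\varepsilon/2$ in every round that is not special, and the regret is at least $Tn\varepsilon/2=x^2/(2K)\ge x/4$. Finally, $x/4\ge\sqrt{nTm_0}/6$. ∎

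Let $V_n(T,m_0)$ be the minimax regret for bounded losses on $\Delta_{n+1}$ against paths of length at most $m_0$. Theorems 1 and 2 show that $V_n(T,m_0)$ equals $\min\{T,\sqrt{nTm_0}\}$ up to universal constants, for all $n\ge1$, $T\ge2$ and $m_0\ge1$.

The comparator in the proof has zero loss and satisfies $\sum_i\max_tq_{i,t}\le2$. Hence neither the small-loss refinement nor the sparsity refinement of [1, Section 7] survives the removal of the gradient bound.

A random environment built from the same losses identifies the constant.

**Theorem 3.** *For every $m_0>0$,*
$$
\sqrt{2m_0}\;\le\;\liminf_{n\to\infty}\,\liminf_{T\to\infty}\frac{V_n(T,m_0)}{\sqrt{nT}}\;\le\;\sup_{n,T}\frac{V_n(T,m_0)}{\sqrt{nT}}\;\le\;\sqrt{2m_0+1}.
$$

The upper bound is Theorem 1(a), and the lower bound is proved in Appendix A. We do not claim that the constants for $J=2$, or in Theorem 1(b), are optimal.

## 6 Applications

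**Adaptive and discounted regret.** We specialize Theorem 1(b) to the comparison sequences used in [1, Section 6]. A point that has weight $1$ on one interval and weight $0$ elsewhere satisfies $|u_1|+m(u_1^T)=1$. A point weighted by a monotone sequence in $[0,1]$ satisfies $|u_1|+m(u_1^T)\le1$. This gives bounds on the adaptive regret of [19] and on the discounted regret of [20, Section 2.11].

**Corollary 1.** *With $M_0=1$ and $U_0=\tau_0$, the forecaster of Theorem 1(b) has regret at most $\sqrt{5Jn\tau_0}$ against every fixed point, on every interval of at most $\tau_0$ rounds, whatever the horizon. The same bound holds for its discounted regret, for all monotone discounts in $[0,1]$ whose sum is at most $\tau_0$.*

**Sequential investment.** The loss of a portfolio $q$ under nonnegative price relatives $r_t\ne0$ is $-\ln(r_t^\top q)$. It is exp-concave, and its gradients are unbounded unless the ratios of price relatives are kept away from zero. The next result needs neither this restriction nor any knowledge of the path length.

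**Corollary 2.** *For exp-concave losses on any $\mathcal S$ and every $T\ge2$, one forecaster ensures, simultaneously for all $q_1^T$,*
$$
R(q_1^T)\le2\sqrt{nT\,m(q_1^T)}+O(n\ln T),
$$
*where the implied constant is universal.*

*Proof.* Take a $1/T$-net of $\mathcal S$ with at most $(3T)^n$ points. For each net point $z$ and each $\eta\in\{j/(nT):1\le j\le nT\}$, run Algorithm 1 with (6) and $W_1=-\|\cdot-z\|$. Then $\Phi(W_1)=-\mathbb E\zeta^\top z=0$, so $\Psi_1(q)=\|q-z\|$.

Let $m'=m(q_1^T)+1/T\le T$. By Lemma 2, the copies whose $z$ is nearest to $q_1$ have regret at most $m'/\eta+\eta nT$. Rounding $\sqrt{m'/(nT)}$ up to the grid makes this at most $2\sqrt{nTm'}+1$. For exp-concave losses, exponential weights with rate $1$ over $K$ forecasters add at most $\ln K$ to the loss of each [20, Section 3.3]. Here $K\le nT(3T)^n$. ∎

By Theorem 2, the first term has the optimal order for $2/(nT)\le m\le T/n$, already in markets where a single asset pays off in each round. Thus the rate $T^{1/3}m^{2/3}$ of [6, 7, 8] cannot be obtained from exp-concavity alone.

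## 7 Refinements and extensions

We now reduce the computational cost on the simplex, remove the dimension on the ball, and dispense with the knowledge of $m_0$.

### 7.1 A fast projected update for the simplex

Algorithm 1 averages the maximizers of a function that depends on the whole past, and we make no claim about its running time. On the simplex there is a simple substitute, which combines a projection with a share step. It represents each weight by its level sets, a decomposition used for linear losses in [21].

Fix $r>1$ and $\eta>0$. Let $\kappa=rJd$ and $\alpha=\kappa\eta/(2+\kappa\eta)$. Cut $[0,1]$ into cells at the points $r^{-1},\dots,r^{-k}$, where $k=\lceil\log_r(d/\alpha)\rceil$, and let $\underline\theta$ be the left endpoint of the cell containing $\theta$.

The forecaster maintains functions $z_{i,t}:[0,1]\to[0,1]$ that are constant on cells, starting from $z_{i,1}\equiv1/d$. With $a_{i,t}=a_t(e_i)$, it uses
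$$
\hat p_{i,t}=(1-\alpha)\int_0^1z_{i,t}+\frac\alpha d,\qquad
z_{i,t+1}(\theta)=\Bigl[z_{i,t}(\theta)+\eta\,a_{i,t}\,\phi'(a_{i,t}\underline\theta)-\mu_t\Bigr]_0^1. \tag{8}
$$
The brackets denote clipping to $[0,1]$, and the scalar $\mu_t$ is chosen so that $\sum_i\int_0^1z_{i,t+1}=1$. The state consists of $d(k+1)$ numbers, and $\mu_t$ is found by sorting $2d(k+1)$ breakpoints.

**Theorem 4.** *With $\eta$ chosen to optimize the bounds of Lemma 2, the forecaster (8) satisfies both parts of Theorem 1 with $n$ replaced by $rd$.*

The proof is in Appendix B. For bounded losses and $r$ close to $1$, the constant of Theorem 3 is therefore approached in time nearly linear in $d$ per round.

### 7.2 A dimension-free bound for the Euclidean ball

The factor $n$ is not needed on every body. On the unit Euclidean ball, where $\|\cdot\|=\frac12\|\cdot\|_2$, it suffices to randomize the strength of a quadratic regularizer.

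**Theorem 5.** *On the unit Euclidean ball, let $\rho(x)=\frac s2\|x\|_2^2$ with $s$ uniform on $[\frac14,\frac12]$. This perturbation is $8(1+J)$-stable around $0$. With $\eta$ tuned in terms of $T$ and $m_0$, Algorithm 1 satisfies, whenever $m(q_1^T)\le m_0$,*
$$
R(q_1^T)\le\sqrt{(1+J)\,T\,(16m_0+3)}.
$$

The proof is in Appendix C. This is the order that is minimax for Lipschitz losses [5]. On the ball, the Lipschitz constant may thus be replaced by the range of the losses.

### 7.3 Unknown path length

For bounded losses, run the forecasters of Theorem 1(a) for $m_0=1,\dots,T$. Combine them by exponential weights with rate $1/\sqrt T$ and prior proportional to $1/(j(j+1))$. By the standard analysis [20, Section 2.2], the regret against the $j$-th copy is at most $\sqrt T\bigl(\ln(j(j+1))+\frac18\bigr)$. Taking $j=\lfloor m(q_1^T)\rfloor+1$ gives the following bound, which keeps the optimal leading constant.

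**Corollary 3.** *For bounded losses, one forecaster ensures, simultaneously for all $q_1^T$,*
$$
R(q_1^T)\le\sqrt{nT\bigl(2m(q_1^T)+3\bigr)}+\sqrt T\Bigl(2\ln\bigl(m(q_1^T)+2\bigr)+\tfrac18\Bigr).
$$

## A Proof of Theorem 3

For $\xi\in\{0,1\}^k$, let $\mathrm{sw}(\xi)$ be the number of $j<k$ with $\xi_j\ne\xi_{j+1}$. We first need a discrete form of the classical estimate on the truncated variation of Brownian motion.

**Lemma 4.** *Let $Z$ be a standard Gaussian vector in $\mathbb R^k$ and let $h>0$. Then*
$$
\mathbb E\max_{\xi\in\{0,1\}^k}\bigl\{\xi^\top Z-h\,\mathrm{sw}(\xi)\bigr\}\ge\frac{k(1-3/h)-h^2}{4h+2\sqrt h}.
$$

*Proof.* Let $F_j(e)$ be the maximum of $\sum_{i\le j}\xi_iZ_i-h\,\mathrm{sw}(\xi)$ over $\xi\in\{0,1\}^{j+1}$ with $\xi_{j+1}=e$. Then $F_0=0$ and
$$
F_j(1)=\max\{F_{j-1}(1)+Z_j,\ F_{j-1}(0)-h\},\qquad F_j(0)=\max\{F_{j-1}(0),\ F_{j-1}(1)+Z_j-h\}.
$$
The difference $Y_j=F_j(1)-F_j(0)$ is therefore $Y_{j-1}+Z_j$ clipped to $[-h,h]$. Let $O_j=(|Y_{j-1}+Z_j|-h)_+\le|Z_j|$ be the overshoot. The sum $F_j(0)+F_j(1)$ has increments $Z_j+O_j$. The maximum in the statement equals $\max\{F_k(0),F_k(1)\}$, so its expectation is at least $\frac12\sum_j\mathbb EO_j$.

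Now $(Y_{j-1}+Z_j)^2=Y_j^2+2hO_j+O_j^2$ and $O_j^2\le\sqrt h\,O_j+Z_j^4/h$. Taking expectations and summing gives
$$
k\le h^2+(2h+\sqrt h)\sum_j\mathbb EO_j+3k/h,
$$
which proves the lemma. ∎

*Choice of parameters.* Fix $\delta\in(0,1)$ and let $\sigma_0=2m_0/\delta$. Choose $h$, and then $k$, so large that the bound of Lemma 4 is at least $(1-\delta)k/(4h)+h\sigma_0$. Let $\xi^*(Z)$ be the almost surely unique maximizer, and put
$$
\Gamma=\mathbb E\bigl[\xi^*(Z)^\top Z\bigr],\qquad\sigma=\sigma_0+\mathbb E\,\mathrm{sw}(\xi^*(Z)).
$$
Then
$$
\Gamma\ge(1-\delta)\frac{k}{4h}+h\sigma\ge\sqrt{(1-\delta)k\sigma}. \tag{9}
$$
Also $\xi^*(-Z)=\mathbf 1-\xi^*(Z)$, so every coordinate of $\xi^*(Z)$ has mean $1/2$. None of these quantities depends on $n$ or $T$.

*The environment.* Let $\varepsilon=2m_0/(n\sigma)$, so that $n\varepsilon\le\delta$, and let $\pi=1/(1+n\varepsilon)$. Draw $I_1,\dots,I_T$ independently, with $\mathbb P\{I_t=0\}=\pi$ and $\mathbb P\{I_t=i\}=\varepsilon\pi$ for $1\le i\le n$. The loss at round $t$ is $\ell^{(I_t)}$ from (7). For every $p\in\Delta_{n+1}$,
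$$
\mathbb E[1-\ell_t(p)]\le\pi p_0+\sum_{i\ge1}\varepsilon\pi\,\frac{p_i}{\varepsilon}=\pi.
$$
Any forecaster thus has expected total loss at least $(1-\pi)T$.

*The comparators.* Split the rounds into $k$ consecutive blocks whose lengths differ by at most one. To a matrix $\xi\in\{0,1\}^{n\times k}$, associate the sequence equal to $e_0+\varepsilon\sum_i\xi_{ij}(e_i-e_0)$ on block $j$. Its path length is
$$
\frac\varepsilon2\sum_{j<k}\Bigl(\sum_i|\xi_{i,j+1}-\xi_{ij}|+\Bigl|\sum_i(\xi_{i,j+1}-\xi_{ij})\Bigr|\Bigr). \tag{10}
$$
Let $\Xi_n$ be the set of matrices for which (10) is at most $m_0$; it contains the zero matrix. For $t$ in block $j$,
$$
1-\ell_t(q_t)=\mathbb 1\{I_t=0\}+\sum_i\xi_{ij}A_{i,t},\qquad\text{where }A_{i,t}=\mathbb 1\{I_t=i\}-\varepsilon\,\mathbb 1\{I_t=0\}.
$$
Writing $S_{ij}$ for the sum of $A_{i,t}$ over block $j$, we get
$$
V_n(T,m_0)\ge\mathbb E\max_{\xi\in\Xi_n}\sum_{i,j}\xi_{ij}S_{ij}.
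$$

*The limit in $T$.* The $A_{i,t}$ are centered, and $\mathbb E[A_{i,t}A_{i',t}]=\varepsilon\pi(\mathbb 1\{i=i'\}+\varepsilon)$. By the central limit theorem, the array $S_{ij}/\sqrt{\varepsilon\pi T/k}$ converges in law to $Z_{ij}+\sqrt\varepsilon\,Z_{0j}$, where the $Z_{ij}$, $i\ge0$, are independent standard Gaussians.

The maximum over $\Xi_n$ is a nonnegative, continuous and convex function of the array. The portmanteau theorem, followed by Jensen's inequality in the variables $Z_{0j}$, gives
$$
\liminf_{T\to\infty}\frac{V_n(T,m_0)}{\sqrt{nT}}\ge\sqrt{\frac{2m_0}{(1+\delta)k\sigma}}\;\,\mathbb E\Bigl[\frac1n\max_{\xi\in\Xi_n}\sum_{i,j}\xi_{ij}Z_{ij}\Bigr]. \tag{11}
$$

*The limit in $n$.* Consider the matrix whose $i$-th row is $\xi^*(Z_{i1},\dots,Z_{ik})$. Its rows are i.i.d., and the differences $\xi_{i,j+1}-\xi_{ij}$ are centered. By the strong law of large numbers, (10) tends almost surely to $m_0(\sigma-\sigma_0)/\sigma<m_0$, and $\frac1n\sum_{i,j}\xi_{ij}Z_{ij}$ tends to $\Gamma$. In particular, the matrix belongs to $\Xi_n$ for all large $n$.

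By Fatou's lemma, the lower limit of the expectation in (11) is at least $\Gamma$. By (9), the iterated lower limit in Theorem 3 is then at least $\sqrt{2m_0(1-\delta)/(1+\delta)}$. Let $\delta\to0$. ∎

## B Proof of Theorem 4

We work in $L^2(\{1,\dots,d\}\times[0,1])$. Let $\mathcal Z$ be the set of functions with values in $[0,1]$ and total integral $1$. Every $q\in\Delta_d$ defines an element $\chi_q(i,\theta)=\mathbb 1\{\theta\le q_i\}$ of $\mathcal Z$.

Fix $t$. Write $a_i=a_{i,t}$ and $G(i,\theta)=a_i\,\phi'(a_i\underline\theta)$. The update (8) is the orthogonal projection of $z_t+\eta G$ on $\mathcal Z$. By induction, each $z_{i,t}$ is nonincreasing in $\theta$. Hence
$$
\Psi_t(q)=\tfrac12\|\chi_q-z_t\|_{L^2}^2=\tfrac12\bigl(1+\|z_t\|_{L^2}^2\bigr)-\sum_i\int_0^{q_i}z_{i,t}
$$
is convex in $q$. It takes values in $[0,1]$, and $\Psi_1\le\frac12$. It is 1-Lipschitz because $\Psi_t(q)-\Psi_t(q')\le\sum_i(q_i'-q_i)_+$.

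Since projections are nonexpansive,
$$
\langle G,\chi_q\rangle\le\frac{\Psi_t(q)-\Psi_{t+1}(q)}\eta+\langle G,z_t\rangle+\frac\eta2\|G\|_{L^2}^2. \tag{12}
$$
As $\phi'$ is nonincreasing and $\phi$ is subadditive, the left-hand side is at least $\sum_i\phi(a_iq_i)\ge\phi(a_t(q))$.

Next, $G(i,\theta)\le a_i\,\phi'(a_i\theta/r)$. Outside the leftmost cell, this holds because $\underline\theta\ge\theta/r$. On that cell, $a_i\theta\le a_i\alpha/d\le a_i\hat p_{i,t}\le1$, so both sides equal $a_i$. It follows that $\|G\|_{L^2}^2\le rJ\sum_ia_i$. Together with $G(i,\theta)\le a_i$, this gives
$$
\langle G,z_t\rangle+\frac\eta2\|G\|_{L^2}^2\le\sum_ia_i\Bigl(\int_0^1z_{i,t}+\frac{\kappa\eta}{2d}\Bigr)=\Bigl(1+\frac{\kappa\eta}2\Bigr)a_t(\hat p_t).
$$
Substituting in (12) and using (1) proves (3). Lemma 2, with $b=\frac12$ and $\kappa=rJd$, completes the proof. ∎

## C Proof of Theorem 5

The function $\rho$ is strongly convex and 1-Lipschitz for $\frac12\|\cdot\|_2$, and $b=3/16$. Once stability is proved, Lemmas 1 and 2 give the regret bound $\sqrt{2\kappa T(m_0+3/16)}$, which is the one claimed.

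Write $a(x)=a(0)-\gamma\,\omega^\top x$ with $\gamma\ge0$ and $\|\omega\|_2=1$. Since $a\ge0$ on the ball, $\gamma\le a(0)$, and
$$
a(x)\ge\gamma(1-\omega^\top x)\ge\tfrac\gamma2\|\omega-x\|_2^2. \tag{13}
$$

Fix $\mu>0$ and $s\in[\frac14,\frac12]$. Let $z$ maximize $W+\mu a-\frac s2\|\cdot\|_2^2$, let $x$ maximize $W-\frac{s+2\mu\gamma}2\|\cdot\|_2^2$, and put $w=x-z$. Adding the two optimality inequalities given by strong concavity,
$$
\mu\gamma\,\omega^\top w+\mu\gamma\bigl(\|z\|_2^2-\|x\|_2^2\bigr)\ge(s+\mu\gamma)\|w\|_2^2.
$$
Since $\|z\|_2^2-\|x\|_2^2=\|w\|_2^2-2x^\top w$, this rearranges to the first inequality in
$$
\mu\gamma\,\omega^\top w\le2\mu\gamma(\omega-x)^\top w-s\|w\|_2^2\le\frac{\mu^2\gamma^2}{s}\|\omega-x\|_2^2.
$$
The left-hand side equals $\mu\bigl(a(z)-a(x)\bigr)$. Using (13) and $s\ge\frac14$, we obtain
$$
a(z)\le(1+8\mu\gamma)\,a(x).
$$
This also holds for $\mu=0$, when $z=x$.

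Now take $\mu=\lambda\phi'(y)$. If $a(z)>y$, then $a(x)>y-8\mu\gamma y\ge y-8\lambda\gamma$, because $y\phi'(y)\le1$. The point $x$ is $X_W$ with $s$ replaced by $s+2\mu\gamma$, and the laws of $s$ and $s+2\mu\gamma$ are at total variation distance at most $8\mu\gamma$. Therefore
$$
\mathbb P\{a(X_{W+\lambda\phi'(y)a})>y\}\le\mathbb P\{a(X_W)+8\lambda\gamma>y\}+8\lambda\gamma\,\phi'(y).
$$
Multiplying by $\phi'(y)$ and integrating bounds the left-hand side of (2) by $\mathbb E\,a(X_W)+8(1+J)\lambda\gamma$. Since $\gamma\le a(0)$, the perturbation is $8(1+J)$-stable around $0$. ∎
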